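# Fixed points of multi-valued nonexpansive mappings with closed bounded values and an isomorphic characterization of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim's theorem gives a fixed point for every compact-valued nonexpansive self-mapping of a bounded closed convex subset of a uniformly convex Banach space. In this article we ask when closed bounded values suffice. We prove that they do not suffice in any uniformly convex space that is not isomorphic to a Hilbert space, and that they do suffice in Hilbert spaces. Hence a real Banach space is isomorphic to a Hilbert space if and only if it has an equivalent uniformly convex norm for which Lim's theorem holds with closed bounded values. The values are not assumed to be convex. The proof also gives an isomorphic form of the Kakutani–James theorem on contractive projections in separable uniformly convex spaces. Two examples are included.

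**MSC:** 47H10; 47H09; 47H04; 46B20; 46C15

**Keywords:** fixed point; multi-valued mappings; uniformly convex spaces; contractive projections; Hilbert spaces

## 1 Introduction

Let $D$ be a nonempty subset of a real Banach space $X$, and write $CB(D)$ for the collection of its nonempty closed bounded subsets. We equip $CB(D)$ with the Hausdorff metric
$$H(A,B)=\max\Big\{\sup_{x\in A}\operatorname{dist}(x,B),\ \sup_{y\in B}\operatorname{dist}(y,A)\Big\}.$$
A mapping $T:D\to CB(D)$ is *nonexpansive* if $H(Tx,Ty)\le\|x-y\|$ for all $x,y\in D$. A point $x$ with $x\in Tx$ is a *fixed point* of $T$.

In 1969, Nadler [1] showed that multi-valued contractions with closed bounded values have fixed points in every complete metric space. For nonexpansive mappings, the results of Markin [2] and Lami Dozo [3] use compact values. So does the following theorem, obtained by Lim in 1974.

**Theorem 1.1** ([4]) *Let $D$ be a nonempty bounded closed convex subset of a uniformly convex Banach space. Every nonexpansive mapping $T:D\to CB(D)$ with compact values has a fixed point.*

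Later work enlarged the class of spaces while keeping the values compact; see [5] and the survey [6]. For single-valued mappings, a recent preprint [7] establishes the fixed point property in all reflexive spaces.

Iterative methods, on the other hand, are commonly formulated for values in $CB(D)$. Onjai-uea and Phuengrattana [8] approximate common solutions of variational inequalities and of fixed point problems for such mappings in Hilbert spaces. Analogous problems are studied in uniformly convex spaces. In [8] the existence of a solution is a hypothesis, and Theorem 1.1 does not supply it even for one nonexpansive mapping.

We say that $X$ has *property* (CB) if every nonexpansive $T:D\to CB(D)$ has a fixed point whenever $D\subset X$ is nonempty, bounded, closed and convex.

**Question A** Which uniformly convex Banach spaces have property (CB)?

In this article we answer Question A up to isomorphism. Our main result, Theorem 3.6, states that *a uniformly convex space with property* (CB) *is isomorphic to a Hilbert space*. No smoothness, basis or lattice structure is assumed. Theorem 3.7 provides the converse for Hilbert norms.

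The proof of the main result has two parts. We first show that a separable uniformly convex space which is not isomorphic to a Hilbert space has few contractive projections onto hyperplanes. This is an isomorphic counterpart of the isometric theorem of Kakutani [9] and James [10]. It uses derived sets in the sense of Szlenk [11] and iterated limits in the manner of Brunel and Sucheston [12].

We then turn this shortage of projections into an escape strategy for the man in the game of lion and man, and the strategy into a mapping without fixed points. Escape along a polygon goes back to Besicovitch [13]. A connection between the game and the single-valued fixed point property appears in [14].

## 2 Preliminaries

In this section $X$ is a real uniformly convex space, hence reflexive, and $\delta$ is its modulus of convexity. Thus $\delta$ is positive and nondecreasing on $(0,2]$, and
$$\|x\|,\|y\|\le1,\quad\|x-y\|\ge\varepsilon\quad\Longrightarrow\quad\|(x+y)/2\|\le1-\delta(\varepsilon).$$
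For $x\ne0$, put $J(x)=\{f\in X^*:\|f\|=1,\ f(x)=\|x\|\}$.

We call $(u,g)\in X\times X^*$ a *contractive pair* if $\|u\|=g(u)=1$ and the projection $Px=x-g(x)u$ satisfies $\|P\|\le1$. In this case $1\le\|g\|\le2$. The set of contractive pairs is denoted by $\mathcal G$, and its weak closure by $\overline{\mathcal G}$.

**Lemma 2.1** *Let $u\ne0$ and $g\neq0$. Suppose that $f(u)g(x)\ge0$ whenever $x\ne0$ and $f\in J(x)$. Then $g(u)>0$, and $x\mapsto x-g(x)u/g(u)$ is a contraction.*

*Proof* The convex function $s\mapsto\|x+su\|$ is nondecreasing where $g(x+su)>0$ and nonincreasing where $g(x+su)<0$. If $g(u)\le0$ and $g(x)>0$, it would be nondecreasing on $(-\infty,0]$, which is impossible. So $g(u)>0$, and the minimum is attained at $s=-g(x)/g(u)$. □

**Lemma 2.2** *Let $(u,g)\in\overline{\mathcal G}$, $\|x\|=1$ and $f\in J(x)$. Then $f(u)g(x)\ge0$, and*
$$|g(x)|>c>0\quad\Longrightarrow\quad|f(u)|\ge\delta(c).\tag{2.1}$$
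*If $g\ne0$, then $g(u)>0$ and $\ker g$ is the range of a contractive projection.*

*Proof* For $(u,g)\in\mathcal G$ and $g(x)\ne0$, we have
$$1-\tfrac12f(u)g(x)=f\big((x+Px)/2\big)\le1-\delta(|g(x)|).$$
Since $|g(x)|\le2$, the first two assertions follow. They pass to the weak closure. If $g\ne0$, then $u\ne0$ by (2.1), and Lemma 2.1 applies. □

**Lemma 2.3** *If $X$ is separable, any intersection of ranges of contractive linear projections is complemented in $X$.*

*Proof* By separability, it is the intersection of the ranges of a sequence $P_n$ of these projections. By strict convexity, it is the fixed space of the contraction $\sum_n2^{-n}P_n$. The mean ergodic theorem in reflexive spaces [15] gives a projection onto this space. □

The next lemma follows from Kwapień's theorem that the spaces isomorphic to Hilbert spaces are those of type 2 and cotype 2.

**Lemma 2.4** ([16]) *A Banach space is isomorphic to a Hilbert space if all its separable closed subspaces are.*

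Suppose now that $X$ is separable, so that $\overline{\mathcal G}$ is weakly compact and metrizable. Fix a dense sequence in $X^*$, and let $Z_k$ be the common kernel of its first $k$ terms. Every bounded sequence with $z_k\in Z_k$ is weakly null. For $c>0$, let $\mathcal D_{c,k}$ be the weak closure of
$$\{(u,g)\in\mathcal G:\|g|_{Z_k}\|\ge c\},$$
and put $\mathcal D_c=\bigcap_k\mathcal D_{c,k}$. A *limit pair* is an element $(u,g)$ of some $\mathcal D_c$ with $g\ne0$.

**Lemma 2.5** *Every limit pair satisfies $g(u)\ne1$.*

*Proof* Choose $(u_k,g_k)\in\mathcal G$ converging weakly to $(u,g)$, and unit vectors $z_k\in Z_k$ with $g_k(z_k)\ge c$. Let $P_k$ be the corresponding projections. Then
$$\|P_kz_k\|\le\|(z_k+P_kz_k)/2\|\le1-\delta(c).$$

Suppose that $g(u)=1$. By Lemmas 2.1 and 2.2, $Px=x-g(x)u$ is a contractive projection. Put $y_k=Pz_k$ and $r_k=g_k(y_k)Pu_k$. Then
$$PP_ky_k=y_k-r_k,\qquad PP_kr_k=\theta_kr_k,\qquad\theta_k=g(u_k)g_k(u)\to1.$$
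Since $\|y_k-z_k\|\to0$, the first identity gives $\liminf\|r_k\|\ge\delta(c)$. For every $m$,
$$1\ge\|(PP_k)^my_k\|=\|y_k-(1+\theta_k+\dots+\theta_k^{m-1})r_k\|.$$
Letting $k\to\infty$ gives $m\delta(c)\le2$ for every $m$, a contradiction. □

## 3 Main results

We need five lemmas before the main theorem. The first shows that finitely many limit pairs are compatible with a common positive semidefinite form.

**Lemma 3.1** *Let $X$ be separable and uniformly convex, and let $(u_a,g_a)$, $a=1,\dots,M$, be limit pairs. There are $\lambda_a\ge0$, not all zero, such that the matrix $\big(\lambda_ag_a(u_b)\big)_{a,b}$ is symmetric and positive semidefinite.*

*Proof* The proof has five steps.

*Step 1. We construct auxiliary seminorms.*

Let $E=\operatorname{span}\{u_1,\dots,u_M\}$. Choose $(u_{a,k},g_{a,k})\in\mathcal G$ converging weakly to $(u_a,g_a)$, and put
$$w_{a,k}=u_{a,k}-u_a,\qquad\tau_a=1-g_a(u_a).$$
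Then $w_{a,k}\rightharpoonup0$ and $g_{a,k}(w_{a,k})\to\tau_a$. By Lemma 2.5, $\tau_a\ne0$. Hence $\liminf_k\|w_{a,k}\|\ge\omega:=\min_b|\tau_b|/2>0$.

For a word $a_1,\dots,a_q$ in the letters $1,\dots,M$, define a seminorm on $E\times\mathbb R^q$ by
$$|(d,t)|=\lim_{k_1}\cdots\lim_{k_q}\Big\|d+\sum_{i=1}^qt_iw_{a_i,k_i}\Big\|,$$
where the limits are taken along a fixed free ultrafilter. It has the following properties.

(a) Deleting a letter with coefficient zero leaves the value unchanged. Replacing a coefficient by zero does not increase the value.

(b) If $|\xi|,|\xi'|\le r$ and $|\xi-\xi'|>\varepsilon r$, then $|(\xi+\xi')/2|\le(1-\delta(\varepsilon))r$.

(c) If $s=g_{a_i}(d)+\tau_{a_i}t_i$, then $|(d-su_{a_i},\,t-se_i)|\le|(d,t)|$. Here $e_i$ is the $i$th coordinate vector.

The second part of (a) follows from the weak lower semicontinuity of continuous convex functions, and (b) is inherited from $X$. For (c), apply the projection of the pair $(u_{a_i,k_i},g_{a_i,k_i})$ to $x=d+\sum_lt_lw_{a_l,k_l}$. When $l\ne i$, the iterated limit of $|g_{a_i,k_i}(w_{a_l,k_l})|$ is zero. So the iterated limit of $|g_{a_i,k_i}(x)-s|$ is zero, and (c) follows.

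*Step 2. We pass to long constant blocks.*

Fix $m\in\mathbb N$, and order $\Gamma=\{1,\dots,M\}\times\{-4m,\dots,4m\}$ lexicographically. For $n\in\mathbb N$, form a word by writing a block of $n$ copies of the letter $a$ for each $(a,j)\in\Gamma$. For $t\in\mathbb R^\Gamma$, let $\Phi_n(d,t)$ be the seminorm of Step 1 when all coefficients in block $(a,j)$ equal $t_{a,j}$. Averaging (c) over one block gives
$$\Phi_n\Big(d-su_a,\ t-\frac sne_{a,j}\Big)\le\Phi_n(d,t),\qquad s=g_a(d)+\tau_at_{a,j}.\tag{3.1}$$

Put $\beta_n=\Phi_n(0,\mathbf1)\ge\omega$. Then $\beta_n\to\infty$. Indeed, $\beta_n$ is nondecreasing by (a). Suppose that it is bounded by $\beta$. Apply (b) to the vector defining $\beta_{n+1}$ and to the same vector with one coefficient of each block replaced by zero. Together with (a), this gives $\beta_n\le(1-\delta(\omega/2\beta))\beta_{n+1}$ for all $n$, which is impossible.

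By (a) and convexity, coordinatewise multiplication by an element of $[-1,1]^\Gamma$ increases $\Phi_n(0,\cdot)$ by a factor of at most 2. Along a subsequence, therefore, $\Phi_n(0,\cdot)/\beta_n$ converges to a seminorm $N$ on $\mathbb R^\Gamma$ with
$$N(\mathbf1)=1,\qquad N(t)\le2\max|t_{a,j}|.$$
This seminorm satisfies (b), the multiplier bound and the second part of (a). Since $\beta_n\to\infty$, we also have $\Phi_n(d,\cdot)/\beta_n\to N$, uniformly for $d$ in bounded sets.

*Step 3. We construct a convex function on $E$.*

Fix a Euclidean norm on $E$ with open unit ball $\Omega$. Since $g_a(u_a)>0$, there is $R_a>0$ such that $h_a=g_a/R_a$ maps $\Omega$ onto $(-3,3)$. The function $N$ is differentiable almost everywhere. So we can choose a point $t$ of differentiability for which the numbers $\ell_{a,j}=-\tau_at_{a,j}/R_a$ satisfy
$$|\ell_{a,j}-j/m|<1/(4m).$$
Put $\chi_{a,j}=-\partial_{a,j}N(t)$.

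Let $(p,\pi)$ be a subgradient of $\Phi_n$ at $(d,t)$. By (3.1),
$$\big(h_a(d)-\ell_{a,j}\big)\big(np(u_a)+\pi_{a,j}\big)\ge0.\tag{3.2}$$
Moreover $\pi/\beta_n\to\nabla N(t)$, uniformly for bounded $d$. This holds because these vectors are bounded and every cluster point is a subgradient of $N$ at $t$. Taking $d$ with $\ell_{a,j}<h_a(d)<\ell_{a,j+1}$ in (3.2), we obtain
$$\chi_{a,j}\le\chi_{a,j+1}.\tag{3.3}$$

Choose $n$ large, and let $\phi_m=mn\,\Phi_n(\cdot,t)/\beta_n$. This is a Lipschitz convex function on $E$. By (3.2), at every point $d\in\Omega$ where it is differentiable,
$$\ell_{a,i}<h_a(d)<\ell_{a,j}\quad\Longrightarrow\quad m\chi_{a,i}-\frac1m\le\partial_{u_a}\phi_m(d)\le m\chi_{a,j}+\frac1m.\tag{3.4}$$

*Step 4. We prove bounds that do not depend on $m$.*

Since $N(\sigma)\le2$ for every vector $\sigma$ of signs, $\sum_\Gamma|\chi_{a,j}|\le2$. With (3.3), this gives
$$|m\chi_{a,j}|\le2\qquad\text{for }|j|\le3m+1.\tag{3.5}$$

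In the rest of this step, $c_1,c_2,c_3$ are positive constants independent of $m$. Let $I=\{(a,j):m<j\le2m\}$, and let $t_I$ be the restriction of $t$ to $I$, extended by zero. The range of $j$ splits into nine sets with at most $m$ elements each. By (a), therefore,
$$1=N(\mathbf1)\le9N(\mathbf1_I).$$
All the numbers $|t_{a,j}|$ are bounded above, and on $I$ they are bounded away from zero, uniformly in $m$. Thus $c_1\le N(t_I)\le N(t)\le1/c_1$.

Apply (b) to $t$ and $t-t_I$. We get $N(t-\frac12t_I)\le N(t)-c_2$, and so $\nabla N(t)\cdot t_I\ge2c_2$. Hence $|m\chi_{a,j}|\ge c_3$ for some $(a,j)\in I$.

By the second part of (a), $t_{a,i}\,\partial_{a,i}N(t)\ge0$ for every $i$. As $t_{a,j}$ and $t_{a,-j}$ have opposite signs, $\chi_{a,j}\chi_{a,-j}\le0$. It follows from (3.3) that
$$m(\chi_{a,2m}-\chi_{a,-2m})\ge c_3\qquad\text{for some }a.\tag{3.6}$$

*Step 5. We let $m\to\infty$.*

By Helly's selection theorem, along a subsequence the functions $\ell\mapsto m\chi_{a,\lfloor m\ell\rfloor}$ converge on $(-3,3)$ to bounded nondecreasing functions $\chi_a$. By (3.6), at least one $\chi_a$ is not constant on $[-2,2]$. By (3.4) and (3.5),
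$$\partial_{u_a}\phi_m(d)\to\chi_a(h_a(d))$$
boundedly, for almost every $d\in\Omega$.

Let $\rho$ be a smooth function on $E$ which is positive on $\Omega$ and zero elsewhere. Let $\rho_a$ be the density of the image of the measure $\rho\,dx$ under $h_a$. It is positive on $(-3,3)$. Since $\phi_m$ is convex, the form
$$Q_m(e,e')=\int\phi_m\,\partial_e\partial_{e'}\rho=-\int\partial_e\phi_m\,\partial_{e'}\rho$$
is symmetric and positive semidefinite. For $e\in E$,
$$Q_m(u_a,e)\to-\int(\chi_a\circ h_a)\,\partial_e\rho=h_a(e)\int\rho_a\,d\chi_a=\lambda_ag_a(e),$$
where $\lambda_a=R_a^{-1}\int\rho_a\,d\chi_a\ge0$. At least one $\lambda_a$ is positive. Taking $e=u_b$ proves the lemma. □

**Lemma 3.2** *Let $X$ be separable and uniformly convex, and let $\{(u_a,g_a):a\in\mathcal K\}$ be a weakly compact set of limit pairs. Suppose that, for some $c>0$, we have $\sup_{a\in\mathcal K}|g_a(x)|\ge c\|x\|$ on a closed subspace of finite codimension. Then $X$ is isomorphic to a Hilbert space.*

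*Proof* We may assume that $X$ is infinite-dimensional.

*Step 1. We partition $\mathcal K$.*

Each $g_a(u_a)$ is positive. By weak compactness, there are a finite set $\mathcal R\subset\mathcal K$, a number $\kappa>0$, and a map $r:\mathcal K\to\mathcal R$ fixing $\mathcal R$ pointwise, such that
$$\kappa\le g_a(u_{r(a)})\le2,\qquad\kappa\le g_{r(a)}(u_a)\le2.$$

Apply Lemma 3.1 to a finite subset of $\mathcal K$ containing $\mathcal R$. Symmetry of the matrix gives
$$\frac\kappa2\lambda_{r(a)}\le\lambda_a\le\frac2\kappa\lambda_{r(a)}.\tag{3.7}$$
So we may normalize by $\max_{\mathcal R}\lambda=1$. Taking a pointwise cluster point as the finite subset increases, we obtain a function $\lambda\ge0$ on $\mathcal K$. It satisfies (3.7) and the normalization, and the kernel $\lambda_ag_a(u_b)$ is symmetric and positive semidefinite.

Let $\mathcal K_1=\{\lambda>0\}$. This is a nonempty union of fibers of $r$, on which $\lambda$ is bounded and bounded away from zero. Symmetry gives $g_a(u_b)=0$ for $a\in\mathcal K_1$ and $b\notin\mathcal K_1$.

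Repeat the argument with the remaining fibers of $r$. After finitely many repetitions we have a partition $\mathcal K_1,\dots,\mathcal K_q$ with two properties.

(i) On each $\mathcal K_i$ there is a positive function $\lambda$, bounded and bounded away from zero, such that $\lambda_ag_a(u_b)$ is symmetric and positive semidefinite.

(ii) If $a\in\mathcal K_i$, $b\in\mathcal K_j$ and $i<j$, then $g_a(u_b)=0$.

*Step 2. We decompose $X$.*

Put $X_0=X$ and $X_i=\{x\in X_{i-1}:g_a(x)=0\text{ for all }a\in\mathcal K_i\}$. By (ii), $u_b\in X_{i-1}$ for $b\in\mathcal K_i$.

The operator $x\mapsto(g_a(x))_a$ into $\ell_\infty(\mathcal K)$ is bounded below on a closed subspace of finite codimension. Its kernel $X_q$ is therefore finite-dimensional, and its range is closed. Hence, for some $c_1>0$,
$$\sup_{a\in\mathcal K}|g_a(x)|\ge2c_1\operatorname{dist}(x,X_q)\qquad(x\in X).\tag{3.8}$$
By Lemmas 2.2 and 2.3, each $X_i$ is complemented. It remains to show that each nonzero quotient $Y=X_{i-1}/X_i$ is isomorphic to a Hilbert space.

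*Step 3. We identify the quotients.*

Let $\bar x\in Y$ and $\bar f\in Y^*$ be unit vectors with $\bar f(\bar x)=1$. Choose a representative $x\in X_{i-1}$ of norm one, and extend $\bar f$ to a functional $f\in J(x)$ vanishing on $X_i$. Since $\operatorname{dist}(x,X_q)=1$, (3.8) and (2.1) give $b\in\mathcal K$ with
$$|g_b(x)|>c_1,\qquad|f(u_b)|\ge\delta(c_1).$$
The first inequality excludes $b\in\mathcal K_j$ for $j<i$, and the second excludes it for $j>i$. So $b\in\mathcal K_i$. As $Y$ is reflexive, it follows that for all $\bar x\in Y$ and $\bar f\in Y^*$,
$$c_1\|\bar x\|\le\sup_{b\in\mathcal K_i}|g_b(\bar x)|,\qquad\delta(c_1)\|\bar f\|\le\sup_{b\in\mathcal K_i}|\bar f(\bar u_b)|.\tag{3.9}$$

By (i), there is a Hilbert space $\mathcal H$ with a bounded total family $(\xi_a)_{a\in\mathcal K_i}$ such that $\langle\xi_a,\xi_b\rangle=\lambda_ag_a(u_b)$. For finite sums $\xi=\sum\alpha_a\xi_a$ and $x=\sum\alpha_au_a$, we have
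$$g_b(x)=\langle\xi_b,\xi\rangle/\lambda_b\qquad(b\in\mathcal K_i).$$
By the first inequality in (3.9), $\xi_a\mapsto\bar u_a$ defines a bounded operator $S:\mathcal H\to Y$. Since $\bar f(\bar u_b)=\langle S^*\bar f,\xi_b\rangle$, the second inequality shows that $S^*$ embeds $Y^*$ isomorphically in $\mathcal H$. Thus $Y$ is isomorphic to a Hilbert space. □

**Lemma 3.3** *Let $X$ be separable, uniformly convex and not isomorphic to a Hilbert space. Then there is a weakly null sequence of unit vectors $v_n$ such that*
$$|g(v_n)|\le\eta_n\quad\text{for all }(u,g)\in\mathcal G,\qquad\text{where }\eta_n\to0.\tag{3.10}$$

*Proof* It suffices to find, for each $k\in\mathbb N$ and $R\ge2$, a unit vector $v\in Z_k$ with $|g(v)|\le5/R$ on $\mathcal G$. Choose $L$ with $(1-\delta(2/R))^{L-1}R<1$, and put $c=1/L$.

We select integers $k=k_1\le k_2\le\cdots$ and unit vectors $z_j\in Z_{k_j}$ for $j\le L$. Take $z_1$ arbitrarily and put $k_2=k_1$. For $j\ge2$, the set
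$$\Big\{(u,g)\in\mathcal D_c:\max_{i<j}|g(z_i)|\ge c\Big\}$$
is a weakly compact set of limit pairs. By Lemma 3.2, there is a unit vector $z_j\in Z_{k_j}$ with $|g(z_j)|<c$ throughout this set. The weakly compact set
$$\mathcal C_j=\Big\{(u,g)\in\overline{\mathcal G}:\max_{i<j}|g(z_i)|\ge c,\ |g(z_j)|\ge c\Big\}$$
is then disjoint from $\mathcal D_c$. It is therefore disjoint from $\mathcal D_{c,k_{j+1}}$ for some $k_{j+1}\ge k_j$.

Consequently, no contractive pair satisfies $|g(z_j)|\ge c$ for three indices $j$. For every choice of signs,
$$\Big|g\Big(\sum_{j=1}^L\pm z_j\Big)\Big|\le4+Lc=5.$$

Put $x_1=z_1$ and $x_j=x_{j-1}\pm z_j$, choosing the sign that gives the larger norm. The norms $\|x_j\|$ are nondecreasing. If $\|x_j\|\le R$, uniform convexity gives $\|x_{j-1}\|\le(1-\delta(2/R))\|x_j\|$. By the choice of $L$, we must have $\|x_L\|>R$. Take $v=x_L/\|x_L\|$. □

The next two lemmas turn (3.10) into a mapping without fixed points.

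**Lemma 3.4** *Let $X$ be uniformly convex, $v\ne0$ and $\eta>0$. Suppose that $|g(v)|\le\eta$ for all $(u,g)\in\mathcal G$. Then there are $\kappa\in(0,1]$, $L\in\mathbb N$ and a rule with the following properties.*

*Arbitrary unit vectors $u_1,u_2,\dots$ are presented one at a time. After receiving $u_i$, the rule selects a step $s_i\ne0$ and $f_i\in J(s_i)$ with $f_i(u_i)\ge\kappa$. It stops after at most $L$ steps. The polygon with vertices $0,s_1,s_1+s_2,\dots$ stays within $3\eta$ of the segment $[0,v]$ and ends within $3\eta$ of $v$.*

*Proof* Fix $f_0\in J(v)$. There is $\kappa_0>0$ such that
$$\|u\|=1,\quad|f_0(u)|<\kappa_0\quad\Longrightarrow\quad\|v+\eta u\|\ge\|v\|+\eta\kappa_0.$$
Otherwise there would be unit vectors $u_n$ with $f_0(u_n)\to0$ and $\limsup\|v+\eta u_n\|\le\|v\|$. Then $\|2v+\eta u_n\|\to2\|v\|$, contrary to uniform convexity. For $u$ as above and $f\in J(v+\eta u)$, we get
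$$f(u)\ge(\|v+\eta u\|-\|v\|)/\eta\ge\kappa_0.\tag{3.11}$$

For $u\ne0$, consider the cone
$$C(u)=\{d\ne0:f(u)>0\text{ for some }f\in J(d)\}.$$
We claim that $\operatorname{dist}(v,\operatorname{conv}C(u))\le\eta$. We may assume that $\|u\|=1$. If the claim fails, separation gives $g$ with
$$\|g\|=1,\qquad g\ge0\text{ on }C(u),\qquad g(v)<-\eta.$$
Considering both $x$ and $-x$, we see that the hypothesis of Lemma 2.1 holds. Hence $(u,g/g(u))\in\mathcal G$ and $0<g(u)\le1$. This contradicts the assumption on $v$.

Thus, for each $u\ne0$, some finite list of vectors in $C(u)$ has sum within $2\eta$ of $v$. The set $A=\{u:\|u\|\le1,\ |f_0(u)|\ge\kappa_0\}$ is weakly compact. It is therefore covered by finitely many weakly open sets $U_l$, each with a finite list $(d_{l,i})_i$ and functionals $f_{l,i}\in J(d_{l,i})$, such that
$$\Big\|\sum_id_{l,i}-v\Big\|\le2\eta,\qquad f_{l,i}\ge\kappa\ \text{ on }U_l.$$
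Here we choose $0<\kappa\le\min\{1,\kappa_0\}$.

Put $\Lambda=\|v\|+\eta+\sum_{l,i}\|d_{l,i}\|$, and fix an integer $n\ge\Lambda/\eta$. The rule keeps a separate position in each list and responds to a unit vector $u$ as follows.

- If $u\notin A$, it takes the step $(v+\eta u)/n$, which is admissible by (3.11). This counts as one completed round.
- If $u\in A$, it picks the first $l$ with $u\in U_l$ and takes the next step $d_{l,i}/n$ from list $l$. When that list is exhausted, one round is completed and the list is restarted.

The rule stops after $n$ completed rounds, so the number of steps is bounded independently of the input. Any $r\le n$ completed rounds contribute $rv/n$ with an error of at most $2\eta$. At every moment, the unfinished rounds together contribute at most $\Lambda/n\le\eta$. This proves both assertions about the polygon. □

**Lemma 3.5** *Let $X$ be uniformly convex, and suppose that a weakly null sequence of unit vectors satisfies* (3.10). *Then there is a nonexpansive mapping $T:X\to CB(X)$ with no fixed point, all of whose values lie in the closed unit ball.*

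*Proof* Choose $f_n\in J(v_n)$. After passing to a subsequence, we may assume that
$$|f_n(v_{n+1})|\le\frac18,\qquad|g(v_{n+1}-v_n)|\le\frac{2^{-n}}{60}\quad\text{for }(u,g)\in\mathcal G.$$
Every point of $S_n=[v_n,v_{n+1}]$ has norm at least $1/4$, because
$$\|(1-s)v_n+sv_{n+1}\|\ge\max\{1-9s/8,\ 2s-1\}.$$
Every sequence with $z_n\in S_n$ is weakly null. Therefore
$$\liminf_n\operatorname{dist}(x,S_n)\ge\max\{\|x\|,\ \tfrac14-\|x\|\}\ge\tfrac18\qquad(x\in X).\tag{3.12}$$

Let $x:[0,\infty)\to X$ be any 1-Lipschitz path with $x(0)=0$. We associate with it a polygonal path $y$ of unit speed with $y(0)=v_1$. The path $y$ proceeds in stages. In stage $n$, it follows the rule of Lemma 3.4 for $v=v_{n+1}-v_n$ and $\eta=2^{-n}/60$, with constants $\kappa_n$ and $L_n$. At the starting time $\sigma$ of each step, the rule receives the vector
$$\frac{y(\sigma)-x(\sigma)}{\|y(\sigma)-x(\sigma)\|}.$$

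Let $f$ be the functional selected for that step. During the step, $f(y)$ increases at rate one and $f(x)$ at rate at most one. So, throughout the step,
$$\|y(\tau)-x(\tau)\|\ge f\big(y(\sigma)-x(\sigma)\big)\ge\kappa_n\|y(\sigma)-x(\sigma)\|.$$
The construction can therefore always be continued. During stage $n$,
$$\|y(\tau)-x(\tau)\|\ge\varepsilon_n:=\prod_{i\le n}\kappa_i^{L_i}>0,\qquad\operatorname{dist}(y(\tau),S_n)\le\frac1{20}.\tag{3.13}$$
The numbers $\varepsilon_n$ do not depend on the path $x$. Each stage lasts at least $7/8-1/10$, so $y$ is defined on $[0,\infty)$. Moreover, $y|_{[0,\tau]}$ depends only on $x|_{[0,\tau]}$.

For $p\in X$, let $Ap$ be the set of all points $y(\tau)$ obtained from paths $x$ and times $\tau$ with $x(\tau)=p$. Put $Tp=\overline{Ap}$. This set is nonempty and lies in the ball of radius 2.

Let $y(\tau)\in Ap$ and $p'\in X$. Change the path $x$ after time $\tau$ so that it goes straight to $p'$ at unit speed. This produces a point of $Ap'$ within $\|p-p'\|$ of $y(\tau)$. By symmetry, $H(Tp,Tp')\le\|p-p'\|$.

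Finally, fix $p$. By (3.12), there is $n_0$ such that $\operatorname{dist}(p,S_n)\ge1/10$ for $n\ge n_0$. Use the second bound in (3.13) for these stages and the first bound for the earlier ones. This gives
$$\operatorname{dist}(p,Tp)\ge\min\{1/20,\ \varepsilon_{n_0}\}>0.$$
The mapping $p\mapsto\frac12T(2p)$ has all the required properties. □

We are now ready for the main theorem.

**Theorem 3.6** *Let $X$ be a real uniformly convex Banach space that is not isomorphic to a Hilbert space. Then there are a nonempty bounded closed convex set $D\subset X$ and a nonexpansive mapping $T:D\to CB(D)$ with no fixed point. If $X$ is separable, $D$ may be taken to be its closed unit ball.*

*Proof* By Lemma 2.4, some separable closed subspace $Y$ is not isomorphic to a Hilbert space. Take $Y=X$ if $X$ is separable. Apply Lemmas 3.3 and 3.5 in $Y$, and restrict the resulting mapping to the closed unit ball of $Y$. □

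For the converse we need the Hilbert space case. We know of no published reference for it, so we include a proof. It combines Halpern's iteration [17] with the play operator of hysteresis theory [18].

**Theorem 3.7** *Every real Hilbert space has property* (CB).

*Proof* Let $T:D\to CB(D)$ be nonexpansive, where $D$ is nonempty, bounded, closed and convex. By scaling, assume that $D$ lies in the unit ball. Extend $T$ to the whole space by composing it with the metric projection onto $D$. Put
$$t_n=\frac4{n+16},\qquad\gamma_n=t_{n-1}-t_n,\qquad r_1=0,\qquad r_k=2^{-k}\quad(k\ge2).$$

Start with $y_0\in D$ and $\xi_0^k=y_0$ for all $k$. For $n\ge1$, let $\xi_n^k$ be the projection of $\xi_{n-1}^k$ onto the closed ball with center $y_n$ and radius $r_k$. For $n\ge0$, define
$$W_n=\sum_{k\ge1}2^{-k}\xi_n^k,\qquad x_{n+1}=y_n-t_nW_n,\qquad y_{n+1}\in Tx_{n+1}.$$
For $n\ge1$, nonexpansiveness allows us to choose $y_{n+1}$ so that
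$$\|y_{n+1}-y_n\|^2\le\|x_{n+1}-x_n\|^2+\gamma_n^2.$$
All the points $y_n$, $\xi_n^k$ and $W_n$ lie in $D$.

Write $\Delta_n=y_n-y_{n-1}$, $e_n^k=\xi_n^k-\xi_{n-1}^k$ and $V_n=W_n-W_{n-1}$. The definition of $\xi_n^k$ gives
$$\langle y_n-\xi_n^k,e_n^k\rangle=r_k\|e_n^k\|.\tag{3.14}$$
Since $\|y_{n-1}-\xi_{n-1}^k\|\le r_k$, it follows that $\langle\Delta_n,e_n^k\rangle\ge\|e_n^k\|^2$. As $e_n^1=\Delta_n$, we have
$$\|V_n\|\le\|\Delta_n\|,\qquad\langle\Delta_n,V_n\rangle\ge\tfrac12\|\Delta_n\|^2.$$

Now $x_{n+1}-x_n=\Delta_n-t_nV_n+\gamma_nW_{n-1}$ and $t_n\le1/4$. Hence
$$\|\Delta_{n+1}\|^2\le(1-t_n/2)\|\Delta_n\|^2+2\gamma_n\langle\Delta_n,W_{n-1}\rangle+3\gamma_n^2.$$
Since $1-t_n/2=\gamma_n/\gamma_{n-1}$, this becomes
$$\frac{\|\Delta_{n+1}\|^2}{\gamma_n}\le\frac{\|\Delta_n\|^2}{\gamma_{n-1}}+2\langle\Delta_n,W_{n-1}\rangle+3\gamma_n.\tag{3.15}$$

The numbers $\mathcal E_n=\sum_k2^{-k}\big(\langle y_n,\xi_n^k\rangle-\frac12\|\xi_n^k\|^2\big)$ are bounded. By (3.14),
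$$\langle y_n,e_n^k\rangle\ge r_k\|e_n^k\|+\tfrac12\big(\|\xi_n^k\|^2-\|\xi_{n-1}^k\|^2\big).$$
It follows that
$$\langle\Delta_n,W_{n-1}\rangle\le\mathcal E_n-\mathcal E_{n-1}-\sum_k2^{-k}r_k\|e_n^k\|.$$
Substitute this in (3.15) and sum over $n$. We obtain $\sum_n\|e_n^k\|<\infty$ for every $k\ge2$.

Thus each of these sequences $(\xi_n^k)_n$ converges. Since $\|y_n-\xi_n^k\|\le r_k$ and $r_k\to0$, the sequence $(y_n)$ converges to some $p\in D$. Then also $x_n\to p$, and
$$\operatorname{dist}(p,Tp)\le\|p-y_n\|+\|x_n-p\|\to0.$$
So $p\in Tp$. □

Theorems 3.6 and 3.7 give the following characterization.

**Corollary 3.8** *For a real Banach space $X$, the following are equivalent:*

(i) *$X$ is isomorphic to a Hilbert space;*

(ii) *$X$ has an equivalent uniformly convex norm with property* (CB).

**Remark 3.9** We do not assert that the values in Theorem 3.6 are convex. Whether Lim's theorem holds for closed convex values in all uniformly convex spaces is not decided here. Nor do we classify the individual norms with property (CB); see Example 5.2.

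## 4 Applications to contractive projections

In dimension at least three, a Banach space is isometric to a Hilbert space if every closed hyperplane is the range of a contractive projection [9, 10]. For an isomorphic conclusion in a separable uniformly convex space, a norming family of such hyperplanes is enough.

**Theorem 4.1** *Let $X$ be a separable real uniformly convex space. Let $G$ be a nonempty set of norm-one functionals whose kernels are ranges of contractive linear projections. Suppose that, for some $c>0$,*
$$\sup_{g\in G}|g(x)|\ge c\|x\|\qquad\text{for all }x\in X.$$
*Then $X$ is isomorphic to a Hilbert space.*

*Proof* Every element of $G$ has the form $g/\|g\|$ for some $(u,g)\in\mathcal G$, and $\|g\|\ge1$. So no sequence of unit vectors satisfies (3.10). The result follows from Lemma 3.3. □

The coordinate functionals of $c_0$ show that uniform convexity cannot simply be omitted from Theorem 4.1.

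## 5 Examples

**Example 5.1** Let $1<p<\infty$ and $p\ne2$. By Theorem 3.6, property (CB) fails for *every* equivalent uniformly convex norm on $\ell_p$, on $L_p[0,1]$ and on the Schatten class $S_p$. It also fails for every equivalent uniformly convex norm on a weak Hilbert space [19] that is not isomorphic to a Hilbert space.

The last example shows that the choice of norm in Corollary 3.8 matters.

**Example 5.2** Let $1<p<\infty$ and $p\ne2$, and let $X$ be the $\ell_2$-sum of countably many copies of $\ell_p^2$. This space is uniformly convex [20], and its Banach–Mazur distance from $\ell_2$ is at most $2^{|1/p-1/2|}$. Nevertheless, $X$ fails property (CB).

*Solution.* The space is smooth. At $x=(x_n)\ne0$, the norming functional is a positive multiple of $(j(x_n))$, where $j(0)=0$ and
$$j(z)=\|z\|_p^{2-p}\big(|z_i|^{p-1}\operatorname{sgn}z_i\big)_{i=1,2}.$$

Let $(u,g)\in\mathcal G$, and suppose that two different components $g_m$ and $g_n$ are nonzero. Choose $e\in\ell_p^2$ with $g_m(e)=1$. The vector with $z$ in position $n$ and $-g_n(z)e$ in position $m$ belongs to $\ker g$. It therefore minimizes the norm on its line parallel to $u$. This gives
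$$\langle j(z),u_n\rangle=g_n(z)\langle j(e),u_m\rangle\qquad(z\in\ell_p^2).$$

So the left side is linear in $z$. But $j$ fixes the coordinate vectors, while $j(1,\pm1)=2^{2/p-1}(1,\pm1)$. Hence $u_n=0$. This contradicts (2.1), applied to a unit vector supported in position $n$ on which $g$ is nonzero.

Thus every such $g$ has only one nonzero component. Let $v_n$ have the entry $(n^{-1/2},0)$ in positions $n+1,\dots,2n$, and zero elsewhere. These are weakly null unit vectors, and $|g(v_n)|\le2n^{-1/2}$ on $\mathcal G$. Lemma 3.5 applies.

Letting $p\to2$, we see that property (CB) can be destroyed by an arbitrarily small uniformly convex change of the norm of $\ell_2$.

## References

1. Nadler, SB Jr.: Multi-valued contraction mappings. Pac. J. Math. **30**, 475-488 (1969)
2. Markin, JT: A fixed point theorem for set valued mappings. Bull. Am. Math. Soc. **74**, 639-640 (1968)
3. Lami Dozo, E: Multivalued nonexpansive mappings and Opial's condition. Proc. Am. Math. Soc. **38**, 286-292 (1973)
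4. Lim, TC: A fixed point theorem for multivalued nonexpansive mappings in a uniformly convex Banach space. Bull. Am. Math. Soc. **80**, 1123-1126 (1974)
5. Kirk, WA, Massa, S: Remarks on asymptotic and Chebyshev centers. Houst. J. Math. **16**, 357-364 (1990)
6. Domínguez Benavides, T, Gavira, B: Does Kirk's theorem hold for multivalued nonexpansive mappings? Fixed Point Theory Appl. **2010**, Article ID 546761 (2010)
7. OpenAI: Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, github.com/openai/math (2026)
8. Onjai-uea, N, Phuengrattana, W: A hybrid iterative method for common solutions of variational inequality problems and fixed point problems for single-valued and multi-valued mappings with applications. Fixed Point Theory Appl. **2015**, Article ID 16 (2015)
9. Kakutani, S: Some characterizations of Euclidean space. Jpn. J. Math. **16**, 93-97 (1939)
10. James, RC: Inner products in normed linear spaces. Bull. Am. Math. Soc. **53**, 559-564 (1947)
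11. Szlenk, W: The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces. Stud. Math. **30**, 53-61 (1968)
12. Brunel, A, Sucheston, L: On B-convex Banach spaces. Math. Syst. Theory **7**, 294-299 (1974)
13. Littlewood, JE: A Mathematician's Miscellany. Methuen, London (1953)
14. López-Acedo, G, Nicolae, A, Piątek, B: "Lion-Man" and the fixed point property. Geom. Dedic. **202**, 69-80 (2019)
15. Lorch, ER: Means of iterated transformations in reflexive vector spaces. Bull. Am. Math. Soc. **45**, 945-947 (1939)
16. Kwapień, S: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Stud. Math. **44**, 583-595 (1972)
17. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
18. Krasnosel'skii, MA, Pokrovskii, AV: Systems with Hysteresis. Springer, Berlin (1989)
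19. Pisier, G: Weak Hilbert spaces. Proc. Lond. Math. Soc. **56**, 547-579 (1988)
20. Day, MM: Some more uniformly convex spaces. Bull. Am. Math. Soc. **47**, 504-507 (1941)
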